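\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title{Optimal Comparison of Multinomial Probabilities using Polynomial Division with an Application to Inference for Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A ranking of categories by their observed shares is only as reliable as the pairwise comparisons behind it. Bazylik, Mogstad, Romano, Shaikh and Wilhelm make each comparison with an exact binomial test, show that this test is uniformly most powerful unbiased, and obtain confidence sets for ranks with guaranteed coverage at every sample size. We give a short, self-contained proof of their theorem. The power function of their test, minus that of any unbiased competitor, is a polynomial divisible by the difference of the two probabilities under comparison. The coefficients of the quotient form sequences that start at zero, rise, and fall back to zero, so none is negative. Level, unbiasedness and optimality all follow from this observation. The proof uses no conditional distributions, likelihood ratios or theorems on sufficient statistics, and categories with probability zero need no separate treatment.
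\end{abstract}

\noindent KEYWORDS: Multinomial Data, Power Polynomials, Ranks, Sign Test, Unbiased Tests

\section{Introduction}\label{sec:intro}

When a poll places one party ahead of another, the reader would like to know whether the electorate does too. If each respondent names one party, this is a question about two cell probabilities, $\theta_j$ and $\theta_k$, of a multinomial distribution. Answering it for many pairs at once yields bounds on the rank of each party. Some parties attract only a handful of respondents, so it matters that the answers do not rest on large-sample approximations.

\citet{BMRSW}, henceforth BMRSW, provide such answers. Their main theorem (Theorem~2.2 there) states that a binomial test of $\theta_j\le\theta_k$ is uniformly most powerful unbiased (UMPU). Finite-sample coverage of their confidence sets for ranks is a corollary. Their proof derives the law of one count given the sum of the two, solves the resulting conditional problem using the theory of monotone likelihood ratios, and returns to the unconditional problem through a complete sufficient statistic and the theorem on Neyman structure.

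This paper replaces those steps with one polynomial division. Let $\phi$ be the binomial test and $\psi$ any unbiased test of the same level. We show that
\[
E_\theta[\phi]-E_\theta[\psi]=(\theta_j-\theta_k)\times(\text{a polynomial in $\theta$ with nonnegative coefficients}).
\]
Optimality can be read off from this identity. So can the level and unbiasedness of $\phi$, by letting $\psi$ be the test that ignores the data. We obtain the theorem for every sample size, number of categories, level and probability vector, and we also prove the coverage results that depend on it. The asymptotic bootstrap results of BMRSW are a separate contribution, which we do not revisit.

The test is much older than its use for ranks. With three categories it is the sign test with ties discarded, studied by \citet{Hemelrijk} and \citet{Putter}. The simplest earlier proofs of its optimality that we know of follow the conditioning method of \citet{LS}, presented in Chapter~4 of \citet{LR}. Remark~\ref{rem:compare} compares that method with ours.

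In technique, the closest work is \citet{McCormack}, who studies the existence of unbiased and UMPU tests for multinomial data by treating power functions as homogeneous polynomials. The idea of describing unbiased tests algebraically and comparing them through coefficients should be credited to that paper. Our step showing that the coefficients are nonnegative is the simplest case of the classical lemma behind Descartes' rule of signs: multiplying a nonzero polynomial in $t$ by $t-1$ adds at least one sign change to its coefficients. Counting sign changes is also an established tool in testing; see \citet{BJM}. Our contribution is to observe that these two ideas together give a complete and very short proof of the theorem. The passage from pairwise tests to ranks is not new. It uses arguments of \citet{Holm} and \citet{MRSW}, which we include in full.

Section~\ref{sec:setup} fixes notation and relates ranks to pairwise tests. Section~\ref{sec:margsimul} states the main theorem, explains the idea behind it, and derives the confidence sets for ranks. Section~\ref{sec:taubest} treats the $\tau$-best categories. Appendix~\ref{app:proofs} contains the proofs, none of which relies on a cited result.

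\section{Main Results}\label{sec:main}

\subsection{Setup and Notation}\label{sec:setup}

Fix $n\ge1$ and $p\ge2$, and put $J\equiv\{1,\ldots,p\}$. The parameter space is the closed simplex $\Theta\equiv\{\theta\in[0,1]^p:\sum_j\theta_j=1\}$. We observe a vector of counts $X$ with
\begin{equation}\label{eq:pmf}
P_\theta\{X=x\}=\frac{n!}{x_1!\cdots x_p!}\,\theta_1^{x_1}\cdots\theta_p^{x_p}
\end{equation}
for nonnegative integers $x_1,\ldots,x_p$ summing to $n$, where $0^0=1$. Category $j$ has rank $r_j\equiv1+|\{k:\theta_k>\theta_j\}|$. Given a nonempty $J_0\subseteq J$ and $\alpha\in(0,1)$, we seek random sets $R_{n,j}$ with
\begin{equation}\label{eq:coverage}
P_\theta\{r_j\in R_{n,j}\ \text{for all } j\in J_0\}\ge1-\alpha\qquad\text{for every }\theta\in\Theta.
\end{equation}
Marginal confidence sets correspond to $|J_0|=1$ and simultaneous ones to $J_0=J$.

Let $I$ be a nonempty set of ordered pairs of distinct categories, and suppose we test
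\[
H_{j,k}\colon\theta_j\le\theta_k,\qquad (j,k)\in I.
\]
BMRSW use the pairs with $k\in J_0$ for lower bounds, those with $j\in J_0$ for upper bounds, and both for two-sided bounds. Any $I$ will do here. Record the outcomes in
\begin{align*}
\mathrm{Rej}_j^-&\equiv\{k:(k,j)\in I\text{ and }H_{k,j}\text{ is rejected}\},\\
\mathrm{Rej}_j^+&\equiv\{k:(j,k)\in I\text{ and }H_{j,k}\text{ is rejected}\}.
\end{align*}
These are the categories declared to be ahead of $j$ and behind $j$, respectively. The ranks left open for $j$ are
\begin{equation}\label{eq:set}
R_{n,j}\equiv\{|\mathrm{Rej}_j^-|+1,\ldots,p-|\mathrm{Rej}_j^+|\}.
\end{equation}
This set can miss $r_j$ only if some declaration is wrong. That gives Theorem~2.1 of BMRSW, which goes back to \citet{MRSW}.

\begin{theorem}\label{thm:coverage}
Suppose that, for every $\theta\in\Theta$, the probability of rejecting some true $H_{j,k}$ with $(j,k)\in I$ is at most $\alpha$. Then the sets \eqref{eq:set} satisfy \eqref{eq:coverage}.
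\end{theorem}

\subsection{Pairwise Tests and Confidence Sets for Ranks}\label{sec:margsimul}

Fix $j\ne k$ and $\beta\in(0,1)$. A \emph{test} is a function $\psi$ of $X$ with values in $[0,1]$, interpreted as a probability of rejection. Its \emph{power function} is $\pi_\psi(\theta)\equiv E_\theta[\psi(X)]$, which we regard, through \eqref{eq:pmf}, as a homogeneous polynomial of degree $n$ in $p$ variables. The test has \emph{level $\beta$} if $\pi_\psi\le\beta$ at all points of $\Theta$ with $\theta_j\le\theta_k$. It is \emph{unbiased at level $\beta$} if, in addition, $\pi_\psi\ge\beta$ at all \emph{alternatives}, meaning points of $\Theta$ with $\theta_j>\theta_k$. Such a test is \emph{UMPU} if no other such test has larger power at any alternative. Finally, a test is \emph{similar} if $\pi_\psi=\beta$ at all points of $\Theta$ with $\theta_j=\theta_k$.

The test of BMRSW is $\phi(X_j,S_{j,k})$, where $S_{j,k}\equiv X_j+X_k$,
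\begin{equation}\label{eq:test}
\phi(i,s)\equiv\begin{cases}0&\text{if }i<C(s),\\ \gamma(s)&\text{if }i=C(s),\\ 1&\text{if }i>C(s),\end{cases}
\end{equation}
and the constants satisfy
\begin{equation}\label{eq:constants}
\sum_{i=0}^s\binom si\bigl(\phi(i,s)-\beta\bigr)=0,\qquad s=0,\ldots,n.
\end{equation}
These conditions determine $\phi$. Concretely, take $C(s)$ to be the least $c\in\{0,\ldots,s\}$ with $2^{-s}\sum_{i>c}\binom si\le\beta$, and solve \eqref{eq:constants} for $\gamma(s)\in[0,1)$.

To see the idea of the proof, take $p=2$, $n=3$, $\beta=1/8$ and $(\theta_j,\theta_k)=(u,v)$. Then $\phi$ rejects exactly when $X_j=3$. Comparing it with the constant test $\psi\equiv1/8$ gives
\[
8(\pi_\phi-\pi_\psi)=-v^3-3uv^2-3u^2v+7u^3=(u-v)(v^2+4uv+7u^2).
\]
Padded with zeros, the coefficients of the quotient are $0,1,4,7,0$. They rise while $\phi$ lies below $\psi$ and fall once $\phi$ lies above it. The same happens for every similar $\psi$, because no test can go below $0$ or above $1$. The first assertion of the next result is Theorem~2.2 of BMRSW.

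\begin{theorem}\label{thm:main}
For all $j\ne k$ and $\beta\in(0,1)$, the test given by \eqref{eq:test} and \eqref{eq:constants} is UMPU at level $\beta$ for $H_{j,k}$. Moreover, for each similar test $\psi$ there is a polynomial $Q$ with nonnegative coefficients such that
\begin{equation}\label{eq:identity}
\pi_\phi(\theta)-\pi_\psi(\theta)=(\theta_j-\theta_k)\,Q(\theta).
\end{equation}
\end{theorem}

The confidence sets use the non-randomized version of the test, whose $p$-value is
\begin{equation}\label{eq:pvalue}
\hat p_{j,k}\equiv2^{-S_{j,k}}\sum_{i=X_j}^{S_{j,k}}\binom{S_{j,k}}{i}.
\end{equation}

\begin{algorithm}[BMRSW]\label{alg:ranks}\hfill
\begin{enumerate}
\item Compute \eqref{eq:pvalue} for each pair in $I$ and sort the values as $\hat p_{(1)}\le\cdots\le\hat p_{(|I|)}$.
\item Apply one of two rules to the hypotheses in this order.
\begin{itemize}
\item \textbf{Bonferroni:} reject the $l$th if $\hat p_{(l)}\le\alpha/|I|$.
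\item \textbf{Holm:} reject the $l$th if $\hat p_{(l')}\le\alpha/(|I|+1-l')$ for all $l'\le l$.
\end{itemize}
\item Report the sets \eqref{eq:set} for $j\in J_0$.
\end{enumerate}
\end{algorithm}

\begin{corollary}\label{cor:ranks}
With either rule, the output of Algorithm~\ref{alg:ranks} has the coverage property \eqref{eq:coverage}.
\end{corollary}

\begin{remark}[Comparison with the Conditioning Argument]\label{rem:compare}
The proof in BMRSW needs (i) the conditional law of $X_j$ given $S_{j,k}$; (ii) the optimality and monotone power of one-sided tests under a monotone likelihood ratio, which rest on the Neyman--Pearson lemma; (iii) sufficiency and completeness of a statistic on $\{\theta_j=\theta_k\}$; and (iv) the theorem that similar tests then have Neyman structure. One can instead cite Theorem~4.4.1 of \citet{LR} on exponential families. That theorem contains the same four steps, and it applies directly only when all $\theta_l$ are positive.

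The present proof invokes none of (i)--(iv). It shares three elementary facts with the classical argument: power functions are continuous; $\phi-\psi$ is nonpositive below the cutoff and nonnegative above it; and a polynomial vanishing on the positive orthant is zero. The last of these is the usual reason for completeness in (iii). Here it serves only to show that a division leaves no remainder.
\end{remark}

\begin{remark}[Type I Error and Uniqueness]
Identity \eqref{eq:identity} holds on both sides of $\theta_j=\theta_k$. Hence, among similar tests, $\phi$ also has the smallest rejection probability at every point of the null hypothesis. If $\psi$ differs from $\phi$ at even one sample point, then the left side of \eqref{eq:identity} is a nonzero polynomial, so $Q$ has a positive coefficient. Such a $\psi$ is therefore strictly less powerful than $\phi$ at every alternative with positive coordinates.
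\end{remark}

\subsection{Confidence Sets for the $\tau$-Best Categories}\label{sec:taubest}

For $\tau\in J$, a category can be excluded from the top $\tau$ once $\tau$ others have been declared ahead of it. Retaining all remaining categories gives the confidence set of BMRSW for the $\tau$-best.

\begin{corollary}\label{cor:taubest}
If Algorithm~\ref{alg:ranks} is run with $J_0=J$, then for every $\theta\in\Theta$,
\[
P_\theta\bigl\{\{j:r_j\le\tau\}\subseteq\{j:|\mathrm{Rej}_j^-|<\tau\}\bigr\}\ge1-\alpha.
\]
\end{corollary}

\appendix

\section{Proofs of the Main Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
With probability at least $1-\alpha$, no true hypothesis is rejected. On that event, for every $j$,
\[
|\mathrm{Rej}_j^-|\le|\{k:\theta_k>\theta_j\}|=r_j-1,\qquad
|\mathrm{Rej}_j^+|\le|\{k:\theta_k<\theta_j\}|\le p-r_j,
\]
and so $r_j\in R_{n,j}$.
\end{proof}

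\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relabel so that $(j,k)=(1,2)$. Write $\theta=(u,v,w)$ and $x=(i,s-i,y)$, where $w$ and $y$ collect the other $p-2$ coordinates, if there are any. Then \eqref{eq:pmf} reads
\[
P_\theta\{X=x\}=m_y\binom si u^iv^{s-i}w^y,\qquad m_y\equiv\frac{n!}{s!\prod_ly_l!},\quad w^y\equiv\prod_lw_l^{y_l},
\]
with $s=n-\sum_ly_l$. When $u=v$, this depends on $i$ only through $\binom si$, so \eqref{eq:constants} gives $E_\theta[\phi-\beta]=0$. Thus $\phi$ is similar.

\smallskip
\emph{Division.} Let $\psi$ be similar, and divide $D\equiv\pi_\phi-\pi_\psi$ by $u-v$ as a polynomial in $u$:
\[
D(u,v,w)=(u-v)\,Q(u,v,w)+D(v,v,w).
\]
The remainder vanishes when $(v,v,w)\in\Theta$, because both tests are similar. By homogeneity it vanishes for all positive $v$ and $w$, so it is the zero polynomial. This gives \eqref{eq:identity}, where every monomial of $Q$ has degree $n-1$.

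\smallskip
\emph{Signs.} Fix $y$, and hence $s$. For $0\le i\le s-1$, let $q_i$ be the coefficient of $u^iv^{s-1-i}w^y$ in $Q$. Every coefficient of $Q$ arises in this way. Set $q_{-1}=q_s=0$. Equating the coefficients of $u^iv^{s-i}w^y$ in $(u-v)Q=D$ gives
\[
q_{i-1}-q_i=m_y\binom si\bigl(\phi(i,s)-\psi(i,s-i,y)\bigr),\qquad 0\le i\le s.
\]
The right side is nonpositive for $i<C(s)$, where $\phi=0$, and nonnegative for $i>C(s)$, where $\phi=1$. Therefore
\[
0=q_{-1}\le\cdots\le q_{C(s)-1}\qquad\text{and}\qquad q_{C(s)}\ge\cdots\ge q_s=0.
\]
So all coefficients of $Q$ are nonnegative, and $Q\ge0$ on $\Theta$.

\smallskip
\emph{Conclusion.} The constant test $\psi\equiv\beta$ is similar, and for it \eqref{eq:identity} says that $\phi$ has level $\beta$ and is unbiased. Now let $\psi$ be any test that is unbiased at level $\beta$. A point $\theta\in\Theta$ with $u=v$ satisfies the null hypothesis, and it is the limit as $\varepsilon\downarrow0$ of the alternatives $(1-\varepsilon)\theta+\varepsilon(1,0,\ldots,0)$. By continuity, $\pi_\psi(\theta)=\beta$. Hence $\psi$ is similar, and \eqref{eq:identity} gives $\pi_\phi\ge\pi_\psi$ at every alternative.
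\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ranks}]
For any $\beta\in(0,1)$, the choice of $C(s)$ shows that $\hat p_{j,k}\le\beta$ exactly when $X_j>C(S_{j,k})$, in which case $\phi=1$. If $H_{j,k}$ is true, Theorem~\ref{thm:main} therefore gives
\begin{equation}\label{eq:valid}
P_\theta\{\hat p_{j,k}\le\beta\}\le\pi_\phi(\theta)\le\beta.
\end{equation}
Let $t$ be the number of true hypotheses indexed by $I$. If $t=0$, no false rejection is possible. Otherwise, the first true hypothesis in the sorted list has position $l\le|I|+1-t$. If either rule rejects a true hypothesis, then it rejects this one, and so $\hat p_{(l)}\le\alpha/(|I|+1-l)\le\alpha/t$. By \eqref{eq:valid} and a union bound over the $t$ true hypotheses, this has probability at most $\alpha$. Now apply Theorem~\ref{thm:coverage}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:taubest}]
By Corollary~\ref{cor:ranks}, with probability at least $1-\alpha$ we have $|\mathrm{Rej}_j^-|<r_j$ for all $j\in J$. On that event, $r_j\le\tau$ implies $|\mathrm{Rej}_j^-|<\tau$.
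\end{proof}

\begin{thebibliography}{9}

\bibitem[Bazylik et~al.(2024)]{BMRSW}
\textsc{Bazylik, S., Mogstad, M., Romano, J.~P., Shaikh, A.~M.} and \textsc{Wilhelm, D.} (2024).
Finite- and large-sample inference for ranks using multinomial data with an application to ranking political parties. arXiv:2402.00192.

\bibitem[Brown et~al.(1981)]{BJM}
\textsc{Brown, L.~D., Johnstone, I.~M.} and \textsc{MacGibbon, K.~B.} (1981).
Variation diminishing transformations: A direct approach to total positivity and its statistical applications. \textit{Journal of the American Statistical Association}, \textbf{76} 824--832.

\bibitem[Hemelrijk(1952)]{Hemelrijk}
\textsc{Hemelrijk, J.} (1952).
A theorem on the sign test when ties are present. \textit{Indagationes Mathematicae}, \textbf{14} 322--326.

\bibitem[Holm(1979)]{Holm}
\textsc{Holm, S.} (1979).
A simple sequentially rejective multiple test procedure. \textit{Scandinavian Journal of Statistics}, \textbf{6} 65--70.

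\bibitem[Lehmann and Romano(2022)]{LR}
\textsc{Lehmann, E.~L.} and \textsc{Romano, J.~P.} (2022).
\textit{Testing Statistical Hypotheses}. 4th ed. Springer, Cham.

\bibitem[Lehmann and Scheff\'e(1955)]{LS}
\textsc{Lehmann, E.~L.} and \textsc{Scheff\'e, H.} (1955).
Completeness, similar regions, and unbiased estimation: Part II. \textit{Sankhy\=a}, \textbf{15} 219--236.

\bibitem[McCormack(2025)]{McCormack}
\textsc{McCormack, A.} (2025).
On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

\bibitem[Mogstad et~al.(2024)]{MRSW}
\textsc{Mogstad, M., Romano, J.~P., Shaikh, A.~M.} and \textsc{Wilhelm, D.} (2024).
Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. \textit{The Review of Economic Studies}, \textbf{91} 476--518.

\bibitem[Putter(1955)]{Putter}
\textsc{Putter, J.} (1955).
The treatment of ties in some nonparametric tests. \textit{The Annals of Mathematical Statistics}, \textbf{26} 368--386.

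\end{thebibliography}

\end{document}
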